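\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}

\begin{document}
\title{Segmented compressed sampling with feedback:\\ Stable recovery from $O(S)$ samples and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A segmented analog-to-information converter (AIC) delivers sub-samples while the acquisition is still running, so they can be used to choose its later waveforms. We study this feedback for signals that repeat in every segment and are approximately $S$-sparse in a basis of size $N$. With one branch, this is the adaptive sparse recovery problem, for which the known bounds are $O(S\log\log(N/S))$ and $\Omega(S+\log\log N)$ samples. We prove that $O(S)$ samples suffice whenever $S\geq(\log N)^{c}$ for a fixed $c>0$. In this range, the signal dimension has no effect on the order of the number of samples. The method superposes many searches in each sub-sample and reads that sub-sample again each time a later one allows a layer to be removed. We also prove a converse for all adaptive schemes. Together, the two bounds determine the tradeoff between branches and segments up to a factor $\log\log\log N$, and up to a constant outside one transition range. In particular, neither of the previously known bounds gives the true order in general.
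\end{abstract}

\section{Introduction}
Compressed sampling (CS) recovers a nearly $S$-sparse signal of dimension $N$ from $O(S\log(N/S))$ linear samples \cite{CRT}. This order is necessary for stable recovery if the sampling waveforms are fixed in advance \cite{DIPW}. A parallel analog-to-information converter (AIC) spends one branch of mixer and integrator (BMI) on each sample. To reduce this cost, Taheri and Vorobyov \cite{TV} read $K$ BMIs at the end of each of $M$ time segments and reuse the $KM$ sub-samples in several combinations. Information limits of their scheme are studied in \cite{FVJ}, and restricted isometry guarantees for related structures are given in \cite{Tropp,EYRW}. All these structures use fixed waveforms and therefore need $KM=\Omega(S\log(N/S))$.

Segmentation offers a further possibility, since early sub-samples are known before later waveforms are generated. If the signal repeats from segment to segment, feeding the sub-samples back turns the device into an adaptive sampler. Indyk, Price, and Woodruff \cite{IPW} showed that $O(S\log\log(N/S))$ adaptive samples suffice for stable recovery. Nakos {\it et al.} \cite{NSWZ} improved the dependence on the accuracy, but their bounds retain this term. The known lower bounds are $\Omega(S/\epsilon)$ for approximation factor $1+\epsilon$, which comes from \cite{ACD} (see \cite{PW}), and $\Omega(\log\log N)$, due to Price and Woodruff \cite{PW}. Kamath and Price \cite{KP} obtained nearly matching bounds when the number of adaptive rounds is constant. To our knowledge, the gap between $S+\log\log N$ and $S\log\log(N/S)$ for unrestricted adaptivity has remained open.

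This paper makes three contributions. (i)~A segmented sampling method with feedback is developed in which one sub-sample serves many coefficients and is decoded several times. (ii)~The method is shown to need only $O(S/\epsilon)$ sub-samples and one BMI when $S\geq(\log N)^c$. (iii)~A lower bound is proved for all adaptive schemes. It shows that, for smaller $S$, the cost of locating the coefficients does grow with $S$ and $N$ jointly. It matches the method up to a constant except in one transition range.

Section~II collects the background. The method is described in Section~III and analyzed in Section~IV. The converse is given in Section~V, and Section~VI contains concluding remarks. The proofs are in the appendices.

\section{Background}
{\it CS basics and notations:} Let $\bx\in\mathbb{R}^N$ with $N\geq16$, and let $1\leq S\leq N$. We write $\|\cdot\|$ for the Euclidean norm and $E_S(\bx)$ for the distance from $\bx$ to the set of $S$-sparse vectors. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. A randomized scheme is {\it $\epsilon$-stable} if, for every fixed $\bx$, its output satisfies
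\begin{equation}\label{eq:stable}
\Pr\left\{\|\hat{\bx}-\bx\|^2\leq(1+\epsilon)E_S(\bx)^2\right\}\geq0.9 .
\end{equation}
No assumption is made on the small coefficients of $\bx$, which act as an arbitrary perturbation. Throughout,
\begin{equation}\label{eq:par}
0<\epsilon\leq1,\qquad 1\leq K\leq\left\lceil\frac{S}{\log^2(eS)}\right\rceil,\qquad
L=\log\log N,\qquad \Gamma=\frac{L}{\log(eS/K)} .
\end{equation}
The choice $K=1$ is always allowed.

{\it Segmented AIC:} In the structure of \cite{TV}, the $k$-th BMI mixes the signal $f(t)$ with a waveform $\phi_k(t)$ and produces the sub-samples
\begin{equation}\label{eq:sub}
y_{k,\tau}=\int_{(\tau-1)T/M}^{\tau T/M}f(t)\phi_k(t)\,dt,\qquad k=1,\ldots,K,\quad\tau=1,\ldots,M .
\end{equation}

{\it Adaptive recovery:} The scheme of \cite{IPW} hashes the coordinates into buckets, so that a large coefficient is likely to dominate its bucket. A constant number of samples then identifies a random subset of the bucket that contains this coefficient. Discarding the other coordinates raises the signal-to-noise ratio (SNR) to a fixed power greater than one. After $O(L)$ such steps a single coordinate remains. We use this principle, but we do not pay for each step separately.

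\section{Segmented Compressed Sampling Method with Feedback}
\subsection{The Basic Idea and the Model}
Let $f(t)=\sum_{j=1}^Nx_j\psi_j(t)$, where the known real functions $\psi_j$ have period $T/M$ and are orthonormal over one period. Harmonic multitone signals and periodic pulse trains have this form. Then \eqref{eq:sub} becomes
\begin{equation}
y_{k,\tau}=\langle\bv_{k,\tau},\bx\rangle ,
\end{equation}
and every $\bv_{k,\tau}\in\mathbb{R}^N$ is realized by some waveform. Feedback means that $\bv_{k,\tau}$ may depend on the sub-samples of earlier segments and on a random seed. For $K=1$ this is exactly the model of \cite{IPW,PW}.

A search that has already reached a high SNR needs only the leading digits of a sub-sample. The lower digits can carry a less advanced search, the digits below them a third one, and so on. This is the principle of superposition coding \cite{Cover}.

The difficulty is that the amplitude of the first coefficient is an unknown real number, whose own lower digits cover the other layers. However, this amplitude becomes known much more accurately a few steps later. It can then be subtracted from the {\it old} sub-sample, which exposes the next layer. Delayed decoding of this kind is familiar from block Markov coding \cite{CEG}. In our setting, the delay doubles with each layer. Hence about $\log S$ layers can be kept busy when there are $S$ searches to run.

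\subsection{The Search Procedure}
The procedure takes $B$ disjoint sets of coordinates, called buckets, and two integers $g\geq24$ and $d\geq1$.

{\it Normalization:} For each bucket $b$, take $n_0$ sub-samples with independent standard Gaussian weights on that bucket, where $n_0$ is a large absolute constant. Let $\rho_b$ be their root mean square. Discard the bucket if $\rho_b=0$. Otherwise, call it active and put $\tilde x_j=s_jx_j/\rho_b$ for its coordinates, where the $s_j$ are independent random signs. Any linear combination of the $\tilde x_j$ with known weights costs one sub-sample, even if it involves several buckets.

{\it Levels and cells:} Let $Z_1$ be a large absolute integer constant, and put
\begin{equation}
g_\ell=\min\{g,Z_\ell\},\qquad Z_{\ell+1}=Z_\ell^{g_\ell},\qquad r_\ell=40g_\ell .
\end{equation}
Let $\Lambda$ be the first level with $Z_\Lambda\geq N$. Since $g_\ell=g$ for $\ell\geq g$, we have
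\begin{equation}\label{eq:Lambda}
\Lambda\leq g+\lceil L/\log g\rceil .
\end{equation}
Each coordinate $j$ receives independent labels $h_{\ell,i}(j)$, uniform on $\{1,\ldots,Z_\ell\}$, for $\ell\leq\Lambda$ and $i\leq r_\ell$. A {\it cell} of level $\ell$ consists of the coordinates of one bucket that have prescribed labels at all levels below $\ell$. In particular, the bucket itself is the only cell of level $1$. For a cell $\cC$ of level $\ell$, define
\begin{equation}
u(\cC)=\sum_{j\in\cC}\tilde x_j,\qquad w_i(\cC)=\sum_{j\in\cC}h_{\ell,i}(j)\tilde x_j .
\end{equation}
The search in bucket $b$ produces nested cells $\cC_{b,1}\supseteq\cC_{b,2}\supseteq\cdots$. We abbreviate $u_{b,\ell}=u(\cC_{b,\ell})$.

{\it Schedule:} Split the levels into $q=\lceil\Lambda/d\rceil$ {\it stages} of at most $d$ consecutive levels. Let $k(\ell)\in\{0,\ldots,d-1\}$ be the distance from $\ell$ to the highest, or {\it top}, level of its stage. Put
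\begin{equation}\label{eq:delay}
D_1=0,\qquad D_{\ell+1}=D_\ell+\lceil2^{k(\ell)-1}\rceil .
\end{equation}
Round $\tau=1,2,\ldots$ consists of the following three steps. Buckets that do not exist or are not active are omitted, and empty sums are not sampled.

{\it Step 1 (amplitudes).} For each stage, sample $u_{\tau-D_\ell,\ell}$ alone for its top level $\ell$. Take one more sub-sample for all its other levels together, namely
\begin{equation}\label{eq:amp}
A_\tau=\sum_{\ell\ \text{in the stage},\ k(\ell)\geq1}Z_\ell^6\,u_{\tau-D_\ell,\ell} .
\end{equation}

{\it Step 2 (reading).} For each level $\ell$, treating the top levels first, consider the bucket $b=\tau+1-D_{\ell+1}$. Its amplitude was sampled in round $\tau'=b+D_\ell$. At a top level put $\hat u_{b,\ell}=u_{b,\ell}$. At any other level put
\begin{equation}\label{eq:read}
\hat u_{b,\ell}=Z_\ell^{-6}\Bigl(A_{\tau'}-\sum_{\ell'>\ell}Z_{\ell'}^6\,\bar u_{\tau'-D_{\ell'},\ell'}\Bigr),
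\end{equation}
where the sum runs over the terms present in $A_{\tau'}$. The values $\bar u$ are assigned by the following test.
\begin{itemize}
\item If $|\hat u_{b,\ell}|<1/4+2^{-\ell-1}$, the bucket fails and becomes inactive. For every level $\ell'\leq\ell$ of the current stage, sample $u_{b,\ell'}$ alone and put $\bar u_{b,\ell'}=u_{b,\ell'}$. We call these sub-samples repairs.
\item Otherwise the bucket passes. If $\ell$ is a top level, put $\bar u_{b,\ell'}=u_{b,\ell}$ for all levels $\ell'$ of its stage.
\end{itemize}

{\it Step 3 (labels).} Let $\cC_\ell$ and $\hat u_\ell$ be the cell and the reading of the bucket that has just passed at level $\ell$. Take the sub-samples
\begin{equation}\label{eq:loc}
W_i=\sum_{\ell:\,r_\ell\geq i}Z_\ell^2\,w_i(\cC_\ell),\qquad i=1,\ldots,40g,
\end{equation}
which are shared by all stages. From the highest level downwards, let $\hat h_{\ell,i}$ be the element of $\{1,\ldots,Z_\ell\}$ nearest to
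\begin{equation}\label{eq:dec}
\frac{1}{Z_\ell^2\hat u_\ell}\Bigl(W_i-\sum_{\ell'>\ell}Z_{\ell'}^2\hat u_{\ell'}\hat h_{\ell',i}\Bigr),\qquad i\leq r_\ell .
\end{equation}
These labels select the next cell of the bucket. If the cell selected after level $\Lambda$ is a single coordinate, report that coordinate and sample its value.

The values needed in \eqref{eq:read} are available in time. Indeed, let $k=k(\ell)\geq1$. A bucket above $b$ in $A_{\tau'}$ is at distance $k'\leq k-1$ from the top. It either fails or passes the top level by round $\tau'+2^{k'}-1\leq\tau'+2^{k-1}-1=\tau$. If this happens in round $\tau$ itself, it happens at the top level, which is treated first.

{\bf Example 1:} For one stage with four levels, $(D_1,\ldots,D_4)=(0,4,6,7)$. The sub-sample $A_\tau$ contains the buckets $\tau-6$, $\tau-4$, and $\tau$. The first of them is read at once. The second is read in round $\tau+1$, when the first is sampled alone. The third is read in round $\tau+3$, when the second is sampled alone. This is just in time for its next amplitude sub-sample in round $\tau+4$.

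\subsection{Implementation Issues and Discussion}
Old sub-samples are reused only in the digital domain, so no analog storage is needed. The number of arithmetic operations is polynomial in $N$ and $B$. The waveforms are multilevel and depend on the sparsity basis. Apart from the normalization, their nonzero weights lie between $1$ and $Z_\Lambda^6$ in magnitude, which is polynomial in $N$ for bounded $g$. As in \cite{IPW,PW}, the sub-samples are exact real numbers and all perturbations are part of $\bx$. The saving therefore concerns the number of conversions and not the number of bits. We have not optimized the constants.

The assumption that the signal repeats cannot simply be dropped. Otherwise, a signal that is sparse in time may have all of its $S$ nonzero values in one segment, and $K\geq S$ is necessary with or without feedback.

\section{Performance Analysis of the Recovery}
The searches share sub-samples, so an error in one of them could spread to the others. We control this by proving estimates for all cells at once, including those reached by mistake.

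The {\it leader} of a nonempty cell is its coordinate of largest magnitude, with ties broken by index. A bucket is {\it regular at level $\ell$} if each of its nonempty cells $\cC$ of that level, with leader $j$, satisfies
\begin{equation}\label{eq:reg}
|u(\cC)-\tilde x_j|\leq Z_\ell^{-8},\qquad
\max_{i\leq r_\ell}|w_i(\cC)-h_{\ell,i}(j)\tilde x_j|\leq Z_\ell^{-8},\qquad
\max_{j'\in\cC\setminus\{j\}}|\tilde x_{j'}|\leq Z_\ell^{-8}.
\end{equation}
A bucket is {\it dominated} by its coordinate $j$ if $x_j\neq0$ and its other coordinates have norm at most $\eta|x_j|$, where $\eta=Z_1^{-10}$.

\begin{lemma}\label{lem:reg}
For $\ell\geq2$, any fixed nonzero bucket is regular at level $\ell$ with probability at least $1-CZ_\ell^{-3}$. The same holds for $\ell=1$ if the bucket is dominated.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

A {\it batch} is a set of sub-samples whose weights do not depend on one another's values.

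\begin{lemma}\label{lem:search}
If a bucket is dominated by $j$, the search procedure reports $j$ with probability at least $199/200$, whatever the other buckets contain. For any input, the expected number of sub-samples is at most $C((q+g)B+gq2^d)$, and they are taken in at most $C(B+q2^d)$ batches.
\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

The complete method repeats the search on the unreported coordinates with geometrically fewer buckets. This outer loop follows \cite{GLPS,IPW}.

\begin{theorem}\label{thm:upper}
Under \eqref{eq:par}, there is an $\epsilon$-stable scheme with $K$ BMIs, $M$ segments, and $S$-sparse output such that
\begin{equation}\label{eq:upper}
KM\leq C\,\frac{S}{\epsilon}\left(1+\frac{\Gamma}{\log(2+\min\{S,\Gamma\})}\right).
\end{equation}
In particular, $KM=O(S/\epsilon)$ if $S/K\geq(\log N)^c$ for a fixed $c>0$.
\end{theorem}
\begin{proof}
See Appendix~C.
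\end{proof}

{\bf Example 2:} Let $S=\lceil\sqrt N\rceil$ and $\epsilon=1$. Fixed waveforms need order $S\log N$ sub-samples, and the scheme of \cite{IPW} uses order $S\log\log N$. Theorem~\ref{thm:upper} gives $O(S)$. This can be achieved with one BMI, or with about $S/\log^2S$ BMIs and $O(\log^2N)$ segments.

\section{Lower Bound on the Number of Sub-Samples}
We now show that the delays in \eqref{eq:delay} reflect a real constraint. A sub-sample can reveal much about the position of a coefficient only if it responds strongly to that coefficient. This observation underlies the one-sparse bound of \cite{PW}. With many coefficients, the response must also be nearly independent of the responses to the other unknown amplitudes. A rank argument then limits the number of searches that can advance in a short time.

Put $n=\lfloor N/S\rfloor$ and use $S$ blocks of $n$ coordinates. Let the positions $J_i$ be uniform on $\{1,\ldots,n\}$ and the amplitudes $a_i$ be standard Gaussian, all independent. Let $\gamma=500S^{3/2}\sqrt n$. Consider $m=KM\geq S$ observations
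\begin{equation}\label{eq:hard}
y_{k,\tau}=\sum_{i=1}^S\gamma\,v_{k,\tau}(i,J_i)\,a_i+\xi_{k,\tau},\qquad\|\bv_{k,\tau}\|\leq1 ,
\end{equation}
where the $\xi_{k,\tau}$ are independent standard Gaussian variables and $\bv_{k,\tau}$ is a deterministic function of the observations in earlier segments. Appendix~F reduces every scheme to this model. Let $\bz_i^\tau\in\mathbb{R}^{K\tau}$ collect the coefficients of $a_i$ in the first $\tau$ segments. For a set $\cD$ of blocks, define
\begin{equation}
\boldsymbol{\Sigma}_\cD=\boldsymbol{I}+\sum_{j\in\cD}\bz_j^\tau(\bz_j^\tau)^T,\qquad
\|\bz\|_\cD^2=\bz^T\boldsymbol{\Sigma}_\cD^{-1}\bz .
\end{equation}
Then $\|\bz\|_\cD\leq\|\bz\|$, and $\|\bz_j^\tau\|_\cD\leq1$ for $j\in\cD$.

In this section and in Appendices D--F, the levels are defined by
\begin{equation}
Q=1+\min\{S,L\},\qquad U_0=(25m)^4,\qquad R_\ell=U_{\ell-1}^3,\qquad U_\ell=R_\ell^Q ,
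\end{equation}
for $\ell=1,\ldots,\Lambda$, where $\Lambda\leq L$. For each level separately, we run the following disclosure process, starting from $\cD=\emptyset$. Blocks outside $\cD$ are called hidden. At the start of segment $\tau$:
\begin{enumerate}
\item Every hidden block with $\|\bz_i^\tau\|>U_\ell$ is added to $\cD$. Such a disclosure is {\it forced}.
\item While some hidden block has $\|\bz_i^\tau\|_\cD\geq R_\ell$, one with the largest such norm is added to $\cD$, and the norm is updated. Such a disclosure is {\it earned}.
\end{enumerate}
These processes are used only in the analysis. Let $s_{i,\ell}$ be the segment in which block $i$ is disclosed at level $\ell$, or $\infty$ if it never is. Since $R_{\ell+1}>U_\ell$, we have $s_{i,\ell}\leq s_{i,\ell+1}$. The inequality is strict if the disclosure at level $\ell$ is earned.

\begin{lemma}\label{lem:forced}
The expected number of forced disclosures, summed over all blocks and levels, is at most $10m$.
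\end{lemma}
\begin{proof}
See Appendix~D.
\end{proof}

Suppose that $2\leq\ell\leq\Lambda-1$, that the disclosures of block $i$ at levels $\ell-1$ and $\ell$ are earned, and that $s_{i,\ell}\leq\tau<s_{i,\ell+1}$. We then say that block $i$ has {\it age} $\tau-s_{i,\ell-1}$ in segment $\tau$. If there is no such $\ell$, its age is infinite.

\begin{lemma}\label{lem:age}
In every segment and for every integer $\alpha\geq1$, at most $4K\alpha$ blocks have age at most $\alpha$.
\end{lemma}
\begin{proof}
See Appendix~E.
\end{proof}

Summing the reciprocals of the ages gives the converse.

\begin{theorem}\label{thm:lower}
Under \eqref{eq:par}, every $\epsilon$-stable scheme with $K$ BMIs and $M$ segments satisfies
\begin{equation}\label{eq:lower}
KM\geq\frac{S}{C}\left(1+\frac{\Gamma}{\log(2+\min\{S,L\})}\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~F.
\end{proof}

For fixed $\epsilon$, the ratio of \eqref{eq:upper} to \eqref{eq:lower} is always $O(\log(2+L))$. It is bounded if $\Gamma=O(1)$ or $\Gamma\geq L^c$. Taking $K=1$ gives the following result.

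\begin{corollary}
Fix $0<c<1$ and $0<\epsilon\leq1$. The smallest number of adaptive linear samples that permits \eqref{eq:stable} is
\begin{equation}
\begin{cases}
\Theta(S), & S\geq(\log N)^c,\\[2mm]
\displaystyle\Theta\left(\frac{S\log\log N}{\log(eS)\,\log(2+\min\{S,\log\log N\})}\right), & \log S\leq(\log\log N)^{1-c}.
\end{cases}
\end{equation}
\end{corollary}

{\bf Example 3:} For $S=1$, the corollary returns the order $\log\log N$ of \cite{IPW,PW}. For $S=\lceil L\rceil$, the earlier bounds are $\Omega(L)$ and $O(L^2)$, whereas the true order is $L^2/\log^2L$.

\section{Conclusion}
Feedback and repeated decoding of sub-samples allow a segmented AIC to recover a repeating signal stably with a constant number of conversions per significant coefficient. This holds once the sparsity exceeds any fixed power of $\log N$. The converse shows that some condition of this kind is necessary, and it gives the exact order for small sparsity. Two questions remain open. A gap of at most $\log\log\log N$ is left when $\Gamma$ is unbounded but smaller than every power of $\log\log N$. In addition, we have not treated quantization or noise that changes between segments.

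\section*{Appendix A: Proof of Lemma 1}
In Appendices A and B, the constants $C$ in probability bounds do not depend on $Z_1$. Let $X^2=\sum_j\tilde x_j^2$, with the sum taken over the bucket. The variable $n_0/X^2$ is chi-squared with $n_0$ degrees of freedom and is independent of the signs and labels. Choose $n_0$ so that
\begin{equation}\label{eq:X}
E\{X^4\}\leq2,\qquad\Pr\{X<0.9\}\leq10^{-3}.
\end{equation}

Let $e(\cC)$ be the sum of $\tilde x_j^2$ over the coordinates of $\cC$ other than its leader. Then
\begin{equation}
e(\cC)^2\leq e(\cC)\sum_{j\in\cC}\tilde x_j^2\leq\sum_{j,j'\in\cC,\ j\neq j'}\tilde x_j^2\tilde x_{j'}^2 .
\end{equation}
For $\ell\geq2$, two given coordinates share a cell with probability at most $Z_{\ell-1}^{-r_{\ell-1}}=Z_\ell^{-40}$. Summing over the cells of level $\ell$ gives
\begin{equation}\label{eq:pairs}
E\Bigl\{\sum_\cC e(\cC)^2\Bigr\}\leq2Z_\ell^{-40}.
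\end{equation}
For a dominated bucket, \eqref{eq:pairs} also holds at level $1$, because $e(\cC)\leq\eta^2X^2$.

The leaders do not depend on the signs. Given the labels and $\rho_b$, each difference in \eqref{eq:reg} is a sum with independent random signs and variance at most $Z_\ell^2e(\cC)$. Its fourth moment is thus at most $3Z_\ell^4e(\cC)^2$. The fourth power of the last maximum in \eqref{eq:reg} is at most $e(\cC)^2$. By Markov's inequality and a union bound, regularity fails with probability at most
\begin{equation}
(r_\ell+2)\cdot Z_\ell^{32}\cdot3Z_\ell^4\cdot2Z_\ell^{-40}\leq CZ_\ell^{-3},
\end{equation}
where we used $r_\ell\leq40Z_\ell$.

\section*{Appendix B: Proof of Lemma 2}
The schedule fixes in advance which bucket can occupy each level of each sub-sample. All union bounds below are therefore over fixed buckets. We repeatedly use $\sum_{\ell'\geq\ell}Z_{\ell'}^{-1/2}\leq2Z_\ell^{-1/2}$.

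{\it Interference from lower levels:} Averaging over the signs gives
\begin{equation}
E\Bigl\{\max_\cC u(\cC)^2\Bigr\}\leq E\Bigl\{\sum_\cC u(\cC)^2\Bigr\}\leq2,\qquad
E\Bigl\{\max_\cC w_i(\cC)^2\Bigr\}\leq2Z_\ell^2
\end{equation}
for the cells of level $\ell$ in any bucket. Consider the contribution of the levels below $\ell\geq2$ to one sub-sample \eqref{eq:amp} or \eqref{eq:loc}. Whichever cells were selected, its root mean square is at most $CZ_{\ell-1}^6\leq CZ_\ell^{1/4}$. It exceeds $Z_\ell$ in magnitude with probability at most $CZ_\ell^{-3/2}$. The probability that this happens in at least one of $r_\ell$ given sub-samples is at most $CZ_\ell^{-1/2}$. At level $1$ there is no such contribution.

{\it Readings:} Consider a bucket $b'$ at a level $\ell'>\ell$ in \eqref{eq:read}, and let $\ell^*$ be the top level of the stage. If $b'$ failed in this stage, then $\bar u_{b',\ell'}$ is exact. Otherwise, $\bar u_{b',\ell'}=u_{b',\ell^*}$ has magnitude at least $1/4$.

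In the latter case, suppose that $b'$ is regular at levels $\ell'$ and $\ell^*$. The leader $j$ of $\cC_{b',\ell^*}$ then has $|\tilde x_j|\geq1/8$. It belongs to $\cC_{b',\ell'}$, so by the last condition in \eqref{eq:reg} it is also the leader of that cell. Hence
\begin{equation}
|\bar u_{b',\ell'}-u_{b',\ell'}|\leq2Z_{\ell'}^{-8}.
\end{equation}
After multiplication by $Z_{\ell'}^6$, these errors sum to at most $1$. Lemma~\ref{lem:reg} and the interference bound show that, outside an event of probability $CZ_\ell^{-1/2}$, a reading at level $\ell$ satisfies
\begin{equation}\label{eq:acc}
|\hat u_{b,\ell}-u_{b,\ell}|\leq(Z_\ell+1)Z_\ell^{-6}\leq2Z_\ell^{-5}
\end{equation}
if it is made. This bound does not assume that any earlier decision was correct.

Call a reading {\it sound} if \eqref{eq:acc} holds and its bucket is regular at its level. A sound reading of a cell with leader $j$ satisfies
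\begin{equation}\label{eq:sound}
|\hat u_{b,\ell}-\tilde x_j|\leq Z_\ell^{-4}.
\end{equation}
A sound reading of an empty cell fails the test.

{\it Labels:} Fix a round and a level $\ell$. Suppose that the readings used in Step~3 at all levels $\ell'\geq\ell$ are sound. Suppose also that, for each such $\ell'$, the levels below $\ell'$ contribute at most $Z_{\ell'}$ in magnitude to $W_1,\ldots,W_{r_{\ell'}}$. These conditions fail with probability at most $CZ_\ell^{-1/2}$, provided that $\ell\geq2$ or the bucket at level $1$ is dominated.

If $j$ is the leader of $\cC_{\ell'}$, then \eqref{eq:reg} and \eqref{eq:sound} give
\begin{equation}
Z_{\ell'}^2\,|w_i(\cC_{\ell'})-\hat u_{\ell'}h_{\ell',i}(j)|\leq2/Z_{\ell'} .
\end{equation}
These residuals sum to at most $1$. If the levels above $\ell'$ have been decoded correctly, then \eqref{eq:dec} at level $\ell'$ differs from $h_{\ell',i}(j)$ by at most $4(Z_{\ell'}+1)/Z_{\ell'}^2<1/2$. By downward induction, the labels of the leader are decoded correctly at every level $\ell'\geq\ell$.

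{\it Progress:} After correct decoding, the next cell has the same leader. If its reading is also sound, the bucket passes again, since by \eqref{eq:sound}
\begin{equation}
|\hat u_{b,\ell+1}|\geq1/4+2^{-\ell-1}-2Z_\ell^{-4}\geq1/4+2^{-\ell-2}.
\end{equation}
Thus, for $\ell\geq2$, any bucket fails at level $\ell+1$ with probability at most $CZ_\ell^{-1/2}$. A failure at level $\ell$ costs at most $\ell$ repairs. The expected number of repairs per bucket is therefore bounded by an absolute constant.

Let a bucket be dominated by $j$. If $X\geq0.9$, then $|\tilde x_j|\geq0.8$, and a sound first reading passes. The search then follows $j$ through all levels unless one of the exceptional events above occurs. Another coordinate has the same labels as $j$ at level $\Lambda$ with probability at most $NZ_\Lambda^{-r_\Lambda}\leq1/Z_1$. Altogether, $j$ is missed with probability at most $10^{-3}+CZ_1^{-1/2}$. This is at most $1/200$ for large $Z_1$.

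{\it Cost:} By \eqref{eq:delay}, a bucket spends at most $2^{d-1}$ rounds in a stage. There are at most $B+q2^d$ rounds, and each stage is occupied in at most $B+2^d$ of them. Step~1 uses at most $2q(B+2^d)$ sub-samples, and Step~3 at most $40g(B+q2^d)$. Normalization, repairs, and the reported values add $O(B)$ in expectation. Each round needs at most four batches: Step~1, repairs at top levels, other repairs, and Step~3. Normalization and the reported values need one batch each.

\section*{Appendix C: Proof of Theorem 1}
Run the phases $p=0,\ldots,\lfloor\log_4S\rfloor$. In phase $p$, assign the unreported coordinates independently and uniformly to $B_p=\lceil C_1S/(\epsilon2^p)\rceil$ buckets and apply the search procedure. Here $C_1$ is a large absolute constant. The output keeps the $S$ reported values of largest magnitude.

{\it Accuracy:} Let $\nu=E_S(\bx)$, let ${\cal H}$ index the $S$ largest coefficients, and put $\lambda_p=2^p\epsilon\nu^2/(2S)$. Let ${\cal H}_p$ be the set of $j\in{\cal H}$ with $x_j^2>\lambda_p$ that are unreported before phase $p$. Let ${\cal M}_p\subseteq{\cal H}_p$ be those missed in that phase, so that ${\cal H}_{p+1}\subseteq{\cal M}_p$. Call the phase successful if $|{\cal M}_p|\leq S4^{-p-1}$.

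Suppose that all phases before $p$ were successful. The unreported coordinates in ${\cal H}\setminus{\cal H}_p$ then have energy at most
\begin{equation}\label{eq:lost}
S\lambda_0+\sum_{p'<p}S4^{-p'-1}\lambda_{p'+1}\leq2S\lambda_0=\epsilon\nu^2 .
\end{equation}
Hence all unreported coordinates outside ${\cal H}_p$ have energy at most $2\nu^2$.

Fix $j\in{\cal H}_p$. Its bucket contains another member of ${\cal H}_p$ with probability at most $S4^{-p}/B_p\leq1/C_1$. By Markov's inequality, the coordinates outside ${\cal H}_p$ put energy greater than $\eta^2\lambda_p$ into this bucket with probability at most $4/(C_1\eta^2)$. This probability is zero if $\nu=0$. For large $C_1$, Lemma~\ref{lem:search} shows that $j$ is missed with probability at most $1/100$.

By induction, the expectation of $|{\cal M}_p|$ restricted to the event that all earlier phases were successful is at most $S\,100^{-p-1}$. Some phase is therefore unsuccessful with probability at most $\sum_p25^{-p-1}\leq1/24$. If all phases are successful, the last set ${\cal M}_p$ is empty. By \eqref{eq:lost}, the unreported part of ${\cal H}$ then has energy at most $\epsilon\nu^2$. The output retains at least as much energy as the reported part of ${\cal H}$, so $\|\hat{\bx}-\bx\|^2\leq(1+\epsilon)\nu^2$.

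{\it Number of segments:} Choose
\begin{equation}
d=\left\lceil\tfrac14\log_2(eS/K)\right\rceil,\qquad g=24+\left\lfloor\min\{S,\Gamma\}^{1/4}\right\rfloor .
\end{equation}
By \eqref{eq:Lambda},
\begin{equation}
F\triangleq q+g\leq C\left(g+\frac{\Gamma}{\log g}\right)\leq C\left(1+\frac{\Gamma}{\log(2+\min\{S,\Gamma\})}\right).
\end{equation}
In each phase, divide the buckets evenly among $P=\lceil K/F\rceil$ copies of the search procedure, and run these copies in parallel. A joint batch of $a$ sub-samples occupies $\lceil a/K\rceil$ segments. By Lemma~\ref{lem:search}, $K$ times the expected number of segments in phase $p$ is at most
\begin{equation}
C\left(FB_p+Pgq2^d+K(B_p/P+q2^d)\right)\leq CF\left(B_p+(K+g)2^d\right).
\end{equation}
We have $g2^d\leq C\sqrt S$ and $K2^d\leq CS(K/S)^{3/4}$. The restriction on $K$ in \eqref{eq:par} thus gives $(K+g)2^d\log(eS)\leq CS$. The sum over all phases is at most $CFS/\epsilon$.

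Finally, stop the scheme if it exceeds $24$ times this bound. The total failure probability is at most $1/24+1/24<0.1$, which proves \eqref{eq:upper}.

\section*{Appendix D: Proof of Lemma 3}
Fix a level $\ell$, and let $\beta_\ell$ be its number of forced disclosures. After the disclosures in segment $\tau$, put
\begin{equation}
\mu_{\tau,\ell}=\max\Bigl\{U_0,\ \max_{i\notin\cD}\|\bz_i^\tau\|_\cD\Bigr\}\leq R_\ell .
\end{equation}
Let $\by_\tau$ be the observations of segment $\tau$, and let $\by^\tau$ be those of the first $\tau$ segments. The joint density of the positions and observations is
\begin{equation}
p(J,\by^M)=n^{-S}\prod_\tau p(\by_\tau\mid J,\by^{\tau-1}).
\end{equation}
Given $J$ and $\by^{\tau-1}$, the amplitudes are Gaussian, because the weights are then known and the likelihood is Gaussian in $\ba$. Hence $\by_\tau$ is conditionally Gaussian. Its covariance is the Schur complement of $\boldsymbol{\Sigma}_{\{1,\ldots,S\}}$ on the last $K$ coordinates. Let $\boldsymbol{V}$ be the corresponding Schur complement of $\boldsymbol{\Sigma}_\cD$. Since Schur complements are monotone in the positive definite order,
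\begin{equation}\label{eq:p}
p(\by_\tau\mid J,\by^{\tau-1})\leq(2\pi)^{-K/2}(\det\boldsymbol{V})^{-1/2}.
\end{equation}

We compare $p$ with a sub-probability density $\pi$, defined by the following experiment. First draw uniformly a header that gives, for each block, its disclosure segment and whether the disclosure is forced. There are at most $(2M+2)^S$ headers. Then do the following in each segment $\tau$.
\begin{itemize}
\item For a block with an earned disclosure, draw $J_i$ uniformly from all $n$ positions.
\item For a block with a forced disclosure, draw $J_i$ uniformly from the positions that would give $\|\bz_i^\tau\|>U_\ell$. This set is determined by $\by^{\tau-1}$. Its size is at most $\gamma^2m/U_\ell^2\leq nU_0/U_\ell^2\leq n/U_\ell$. Abort if it is empty.
\item The matrix $\boldsymbol{\Sigma}_\cD$ is now known. Let $\boldsymbol{G}$ be its lower triangular Cholesky factor, and let $\be$ be the last $K$ entries of $\boldsymbol{G}^{-1}\by^\tau$. Draw $\by_\tau$ with density
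\begin{equation}\label{eq:pi}
(\det\boldsymbol{V})^{-1/2}\prod_{k=1}^K\frac{1}{2(1+|e_k|)^2}.
\end{equation}
\end{itemize}
At the end, draw the undisclosed positions uniformly.

The true header is a function of $(J,\by^M)$. With this header substituted, $\pi$ has total mass at most $1$. Jensen's inequality gives $E\{\log(\pi/p)\}\leq0$. Each forced disclosure contributes a factor of at least $U_\ell$ to $\pi/p$. Using \eqref{eq:p} and \eqref{eq:pi}, we obtain
\begin{equation}\label{eq:code}
E\{\beta_\ell\}\log U_\ell\leq S\log(2M+2)+2K\sum_\tau E\{\log(1+\|\be\|)\}.
\end{equation}

Under the true law, the triangle inequality gives
\begin{equation}
\|\be\|\leq\|\by^\tau\|_\cD\leq\|\boldsymbol{\xi}\|+\mu_{\tau,\ell}\sum_i|a_i| .
\end{equation}
Moreover, $E\{\log(1+\|\boldsymbol{\xi}\|+\sum_i|a_i|)\}\leq\log(3m)\leq\log U_0$, and $S\log(2M+2)\leq m\log U_0$. Since $\mu_{\tau,\ell}\geq U_0$, it follows from \eqref{eq:code} that
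\begin{equation}\label{eq:beta}
E\{\beta_\ell\}\leq5K\sum_\tau E\left\{\frac{\log\mu_{\tau,\ell}}{\log U_\ell}\right\}.
\end{equation}

For fixed $\tau$, we bound the sum of these ratios over $\ell$ in two ways. Each ratio is at most $1/Q$, so the sum is at most $L/Q$. Next, for every $\zeta\geq U_0$, the relation $\log U_{\ell+1}=3Q\log U_\ell$ gives
\begin{equation}\label{eq:zeta}
\sum_{\ell\geq1:\ U_\ell\geq\zeta}\frac{\min\{\log R_\ell,\log\zeta\}}{\log U_\ell}\leq\frac1Q+\sum_{k\geq1}(3Q)^{-k}\leq\frac2Q .
\end{equation}
A block that is hidden at level $\ell$ has $\|\bz_i^\tau\|\leq U_\ell$. Applying \eqref{eq:zeta} to $U_0$ and to the $S$ numbers $\max\{U_0,\|\bz_i^\tau\|\}$ therefore bounds the same sum by $2(S+1)/Q$. By the choice of $Q$, the smaller of the two bounds is at most $2$. Summing \eqref{eq:beta} over $\ell$ proves the lemma.

\section*{Appendix E: Proof of Lemma 4}
Fix $\tau$ and write $\bz_i=\bz_i^\tau$. For a block of age at most $\alpha$, let $\ell_i$ be the level in the definition of its age. Consider those blocks for which $\ell_i$ has a given parity, and let $d\geq1$ be their number. It suffices to prove that $d\leq2K\alpha$.

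Put $\theta_i=U_{\ell_i-1}$, so that $R_{\ell_i}=\theta_i^3$. The disclosure of $i$ at level $\ell_i-1$ is earned and occurs no earlier than segment $\tau-\alpha$. Hence the part of $\bz_i$ in the segments up to $\tau-\alpha$ has norm at most $\theta_i$. Since $i$ is still hidden at level $\ell_i+1$, we also have $\|\bz_i\|\leq U_{\ell_i+1}$.

Let $s=s_{i,\ell_i}$, and let $\cD$ be the disclosed set at level $\ell_i$ just before $i$ is added. Define
\begin{equation}
\bphi_i=\boldsymbol{\Sigma}_\cD^{-1}\bz_i^s/\|\bz_i^s\|_\cD^2
\end{equation}
and extend it by zeros to $\mathbb{R}^{K\tau}$. The Cauchy--Schwarz inequality for $\|\cdot\|_\cD$ and the greedy choice of $i$ give
\begin{equation}\label{eq:phi}
\langle\bphi_i,\bz_i\rangle=1,\qquad\|\bphi_i\|\leq\theta_i^{-3},\qquad
|\langle\bphi_i,\bz_j\rangle|\leq
\begin{cases}\theta_i^{-3},&j\in\cD,\\ 1,&j\notin\cD.\end{cases}
\end{equation}

Let $\langle\cdot,\cdot\rangle_\alpha$ be the inner product over the segments after $\tau-\alpha$. The $d\times d$ matrix with entries
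\begin{equation}
H_{ij}=\frac{\theta_i}{\theta_j}\langle\bphi_i,\bz_j\rangle_\alpha
\end{equation}
has rank at most $K\alpha$. Replacing the restricted inner product by the full one changes $H_{ij}$ by at most $\theta_i^{-2}$. There are three cases.
\begin{itemize}
\item If $\ell_j>\ell_i$, then $\theta_j\geq\theta_i^3$, and \eqref{eq:phi} gives $|H_{ij}|\leq2\theta_i^{-2}$.
\item If $\ell_j<\ell_i$, then $\ell_j+1\leq\ell_i-1$ by parity. Thus $\|\bz_j\|\leq\theta_i$ and $|H_{ij}|\leq\theta_i^{-1}$.
\item If $\ell_j=\ell_i$, then $H_{ij}$ is within $\theta_i^{-2}$ of $\langle\bphi_i,\bz_j\rangle$. In particular, $|H_{ij}|\leq2\theta_i^{-2}$ if $j$ was disclosed before $i$.
\end{itemize}
Order the blocks by level, and within a level by their order of disclosure. The matrix is then the sum of two matrices. The first is upper triangular, with unit diagonal and entries of magnitude at most $1$. The second has entries of magnitude at most $2/U_0$.

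The singular values of the first matrix are at most $d$ and have product $1$. At least half of them are therefore at least $1/d$. The second matrix has operator norm at most $2d/U_0<1/d$, since $d\leq S\leq m$. The sum thus has rank at least $d/2$, which gives $d\leq2K\alpha$.

\section*{Appendix F: Proof of Theorem 2}
First, $KM\geq S$. Indeed, \eqref{eq:stable} requires exact recovery of a Gaussian vector supported on $S$ fixed coordinates, and its conditional law after fewer than $S$ linear samples has no atoms.

This proves the theorem when $N$ is bounded. It also does so when $N$ is large and $\log S>\sqrt{\log N}$, because \eqref{eq:par} then gives $\Gamma\leq1$. The theorem is immediate if $KM>SL$. We may therefore assume that $N$ is large, $\log S\leq\sqrt{\log N}$, and $S\leq KM\leq SL$.

{\it Reduction to \eqref{eq:hard}:} Let $\bw$ be standard Gaussian on the $nS$ coordinates of the blocks and zero elsewhere. Form $\bx$ by adding $\gamma a_i$ to its coordinate $(i,J_i)$ for every $i$. By averaging, we can fix the random seed so that the scheme succeeds on this input with probability at least $0.9$.

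Restrict the sampling vectors to the blocks and orthonormalize them in order. Replace any dependent vector by a new orthogonal unit vector. This preserves the segment structure, and the original sub-samples can be computed from the new ones. Given $(J,\ba)$, the projections of $\bw$ on these adaptively chosen orthonormal vectors are independent standard Gaussian variables. Thus \eqref{eq:hard} holds.

With probability at least $0.91$, we have both $\|\bw\|^2\leq20nS$ and $\min_i|a_i|\geq1/(20S)$. If the recovery also succeeds, then
\begin{equation}
\|\hat{\bx}-(\bx-\bw)\|\leq(1+\sqrt2)\|\bw\|\leq11\sqrt{nS},\qquad\gamma\min_i|a_i|\geq25\sqrt{nS}.
\end{equation}
The entry of $\hat{\bx}$ of largest magnitude in each block then identifies $J_i$. Append $\lceil S/K\rceil$ segments that observe these $S$ entries as in \eqref{eq:hard}, with new independent noise. This at most doubles $M$, and from now on $M$ and $m\leq2SL$ include the appended segments. With probability at least $0.8$, all blocks have $\|\bz_i^M\|\geq\gamma$.

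Let $\Lambda$ be the largest integer with $U_\Lambda<\gamma$. We have $U_\ell=U_0^{(3Q)^\ell}$, $\frac14\log N\leq\log\gamma\leq\log N$, and $\log U_0\leq5\sqrt{\log N}$. Consequently,
\begin{equation}\label{eq:levels}
\Lambda\leq L,\qquad\Lambda+1\geq\frac{L}{3\log(3Q)} .
\end{equation}
By Lemma~\ref{lem:forced}, the total number $\beta$ of forced disclosures is at most $20m$ with probability at least $1/2$. We can thus fix an outcome in which $\beta\leq20m$ and every block is disclosed at every level.

{\it Counting the ages:} Let $\Xi$ be the sum of the reciprocal ages over all blocks and segments. By Lemma~\ref{lem:age}, the $k$-th smallest age in a segment is at least $\max\{1,k/(4K)\}$. Hence
\begin{equation}\label{eq:Xiup}
\Xi\leq M\sum_{k=1}^S\min\{1,4K/k\}\leq4m\log(eS/K).
\end{equation}

Put $\Delta_{i,\ell}=s_{i,\ell}-s_{i,\ell-1}$. Call a pair $(i,\ell)$ with $2\leq\ell\leq\Lambda-1$ usable if the disclosures of $i$ at levels $\ell-1$ and $\ell$ are earned. There are at least $S\Lambda-2S-2\beta$ usable pairs. They form at most $S+\beta$ runs of consecutive levels within a block. A usable pair has $\Delta_{i,\ell},\Delta_{i,\ell+1}\geq1$, and its contribution to $\Xi$ is
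\begin{equation}
\sum_{\tau=s_{i,\ell}}^{s_{i,\ell+1}-1}\frac{1}{\tau-s_{i,\ell-1}}
\geq\log\left(1+\frac{\Delta_{i,\ell+1}}{\Delta_{i,\ell}}\right)
\geq\log2+\frac12\log\frac{\Delta_{i,\ell+1}}{\Delta_{i,\ell}} .
\end{equation}
The last terms telescope along a run, and their sum is at least $-\frac12\log\Delta$, where $\Delta$ is the first gap of the run. We have $\log\Delta\leq\log(S/K)+K\Delta/S$, and the gaps of each block sum to at most $M$. Therefore,
\begin{equation}\label{eq:Xilow}
\Xi\geq(S\Lambda-2S-2\beta)\log2-\frac{S+\beta}{2}\log\frac SK-\frac m2 .
\end{equation}
Since $S\leq m$ and $\beta\leq20m$, \eqref{eq:Xiup} and \eqref{eq:Xilow} give $S(\Lambda+1)\leq Cm\log(eS/K)$. By \eqref{eq:levels}, we obtain $m\geq S\Gamma/(C\log(3Q))$. Together with $KM\geq S$, this proves \eqref{eq:lower}.

\begin{thebibliography}{14}
\bibitem{CRT} E.~Cand\`es, J.~Romberg, and T.~Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' {\em Comm. Pure Appl. Math.}, vol.~59, pp.~1207--1223, 2006.

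\bibitem{DIPW} K.~Do~Ba, P.~Indyk, E.~Price, and D.~P.~Woodruff, ``Lower bounds for sparse recovery,'' in {\em Proc. ACM-SIAM SODA}, 2010.

\bibitem{TV} O.~Taheri and S.~A.~Vorobyov, ``Segmented compressed sampling for analog-to-information conversion: Method and performance analysis,'' arXiv:1004.4308, 2010.

\bibitem{FVJ} H.~Fang, S.~A.~Vorobyov, and H.~Jiang, ``Performance limits of segmented compressive sampling: Correlated samples versus bits,'' arXiv:1411.5178, 2014.

\bibitem{Tropp} J.~A.~Tropp, J.~N.~Laska, M.~F.~Duarte, J.~K.~Romberg, and R.~G.~Baraniuk, ``Beyond Nyquist: Efficient sampling of sparse bandlimited signals,'' {\em IEEE Trans. Inf. Theory}, vol.~56, pp.~520--544, 2010.

\bibitem{EYRW} A.~Eftekhari, H.~L.~Yap, C.~J.~Rozell, and M.~B.~Wakin, ``The restricted isometry property for random block diagonal matrices,'' arXiv:1210.3395, 2012.

\bibitem{IPW} P.~Indyk, E.~Price, and D.~P.~Woodruff, ``On the power of adaptivity in sparse recovery,'' in {\em Proc. IEEE FOCS}, 2011, arXiv:1110.3850.

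\bibitem{NSWZ} V.~Nakos, X.~Shi, D.~P.~Woodruff, and H.~Zhang, ``Improved algorithms for adaptive compressed sensing,'' in {\em Proc. ICALP}, 2018, arXiv:1804.09673.

\bibitem{ACD} E.~Arias-Castro, E.~J.~Cand\`es, and M.~A.~Davenport, ``On the fundamental limits of adaptive sensing,'' {\em IEEE Trans. Inf. Theory}, vol.~59, pp.~472--481, 2013.

\bibitem{PW} E.~Price and D.~P.~Woodruff, ``Lower bounds for adaptive sparse recovery,'' in {\em Proc. ACM-SIAM SODA}, 2013, arXiv:1205.3518.

\bibitem{KP} A.~Kamath and E.~Price, ``Adaptive sparse recovery with limited adaptivity,'' in {\em Proc. ACM-SIAM SODA}, 2019.

\bibitem{Cover} T.~M.~Cover, ``Broadcast channels,'' {\em IEEE Trans. Inf. Theory}, vol.~18, pp.~2--14, 1972.

\bibitem{CEG} T.~M.~Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' {\em IEEE Trans. Inf. Theory}, vol.~25, pp.~572--584, 1979.

\bibitem{GLPS} A.~C.~Gilbert, Y.~Li, E.~Porat, and M.~J.~Strauss, ``Approximate sparse recovery: Optimizing time and measurements,'' in {\em Proc. ACM STOC}, 2010.
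\end{thebibliography}
\end{document}
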